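\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Log}{Log}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal D}
\newcommand{\B}[1]{\boldsymbol{#1}}

\begin{document}

\begin{frontmatter}

\title{Sharp Convergence Regions for the Newton Inversion of Matrix $\phi$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Newton's iteration for inverting $\phi_{\ell+1}(A)$ from the initial guess $\phi_\ell(A)^{-1}$, $\ell\ge1$. Gemignani proved that it converges when the spectrum of $A$ lies in the strip $|\Im z|\le\pi/2$. We prove convergence whenever each eigenvalue lies in the strip $|\Im z|\le\max\{3\pi/2,\beta\sqrt\ell\}$, $\beta=2.8163\ldots$, or in the half-plane $\Re z\le \ell-1$ ($\Re z\le-3/4$ if $\ell=1$), or outside an explicit band of logarithmic width. The constant $\beta$ is optimal, and $3\pi/2$ cannot be replaced by $4.75$. As $\ell\to\infty$, the largest admissible strip and half-plane are determined up to $O(\ell^{-1/2})$. If $\ell\ge2$ and the numerical range of $A$ lies in the closed left half-plane, then $m$ steps of the associated preconditioned GMRES method multiply the residual norm by at most $\ell^{-m}$. A similar estimate holds for $\ell=1$ under a sector condition.
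\end{abstract}

\end{frontmatter}

\section{Introduction}

The functions $\phi_\ell(z)=\sum_{k\ge0}z^k/(k+\ell)!$ are the building blocks of exponential integrators \cite{HO}, and their reciprocals $\psi_\ell=1/\phi_\ell$ appear when a source term has to be recovered from final data. For example, the solution of
\[
\B u'(t)=A\B u(t)+\frac{t^{\ell-1}}{(\ell-1)!}\,\B p,\qquad A\in\mathbb C^{N\times N},
\]
satisfies $\B u(1)=e^A\B u(0)+\phi_\ell(A)\B p$. Finding $\B p$ therefore means applying $\psi_\ell(A)$ to a vector.

Rational approximations of $\psi_1(A)$ were developed in \cite{BEG}. To reach higher indices, Gemignani \cite{Gem} proposed to compute $\psi_{\ell+1}(A)$ by Newton's iteration started at $\psi_\ell(A)$, and to use $\psi_\ell(A)$ as a preconditioner for GMRES. His main result \cite[Proposition 2]{Gem} is that the iteration converges if the eigenvalues of $A$ satisfy $|\Im z|\le\pi/2$. For diagonalizable $A$ he deduces a GMRES bound which contains the condition number of the eigenvector matrix \cite[Proposition 3]{Gem}, and he shows by an example that some spectral restriction is necessary. Later, Aceto and Gemignani \cite{AG} used Newton's iteration within a scaling-and-squaring method for matrices with eigenvalues in the open left half-plane. That is a different scheme, which doubles the argument instead of raising the index. We know of no enlargement of the convergence region of \cite{Gem}.

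Here we determine that region closely. Let
\[
\zeta_1=\alpha+i\beta=1.91599\ldots+2.81635\ldots\, i
\]
be the first zero of $\erfc(-\zeta/\sqrt2)$ in the upper half-plane. Our results are the following.
\begin{enumerate}
\item {\tt Convergence} (Proposition \ref{main}). For every $\ell\ge1$, the iteration can fail only if some eigenvalue $z$ satisfies all three conditions
\begin{gather*}
|\Im z|>\max\{3\pi/2,\ \beta\sqrt\ell\},\qquad
\Re z>\begin{cases}-3/4,&\ell=1,\\ \ell-1,&\ell\ge2,\end{cases}\\
\frac{|z|^{\ell-1}}{6(\ell-1)!}<|e^z|<\frac{|z|^{\ell+1}}{\ell!}.
\end{gather*}
\item {\tt Optimality} (Proposition \ref{sharp}). The constant $\beta$ and the exponents $\ell\pm1$ cannot be improved, and $3\pi/2=4.712\ldots$ cannot be replaced by $4.75$. As $\ell\to\infty$ we find the best strip and the best half-plane up to $O(\ell^{-1/2})$.
\item {\tt Rates} (Propositions \ref{kry} and \ref{kry1}). If the numerical range of $A$ lies in a suitable half-plane ($\ell\ge2$) or sector ($\ell=1$), we obtain explicit rates which do not depend on the size, the norm or the eigenvectors of $A$.
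\end{enumerate}

The set of failure contains the zeros of $\phi_\ell$ and $\phi_{\ell+1}$, so our work is related to the classical study of sections and remainders of the exponential series. The limiting curve of their zeros is due to Szeg\H{o} \cite{Sz}. The role of $\erfc$ near the corner of that curve is known from \cite{NR,Tem}. Zero-free regions are also classical; see \cite{SV} for sections, where continued fractions are used, and \cite{Sed} for the functions that include the remainders. These results do not bound the ratio $\phi_\ell/\phi_{\ell+1}$ as needed here. To bound it we use a Riccati equation, a standard device for real arguments \cite{Seg}, together with a first-contact argument of the kind used in \cite{MM}. The only numerical datum taken from the literature is the tabulated value of $\zeta_1$.

Section \ref{two} reduces the problem to a scalar one and collects the tools. Section \ref{three} locates the set of failure and shows that the estimates are sharp. Section \ref{four} treats GMRES and norm estimates, and Section \ref{five} lists some open questions.

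\section{Preliminaries}\label{two}

Throughout, $\ell\ge1$ is an integer, $z=x+iy$, and $\Log$ is the principal logarithm. Newton's iteration for the inverse of a matrix $B$ is
\begin{equation}\label{newton}
X_{k+1}=2X_k-X_kBX_k,\qquad\text{so that}\qquad I-X_kB=(I-X_0B)^{2^k}.
\end{equation}
Take $B=\phi_{\ell+1}(A)$ and $X_0=\psi_\ell(A)$. By \eqref{newton}, the matrices $X_0$ and $B^{-1}$ exist and $X_k\to B^{-1}$ if and only if $A$ has no eigenvalue in
\[
\D_\ell=\{z\in\mathbb C:\ |\phi_\ell(z)-\phi_{\ell+1}(z)|\ge|\phi_\ell(z)|\}.
\]
The convergence is then quadratic. The set $\D_\ell$ is symmetric about the real axis.

Let $S_j(z)=\sum_{k=0}^jz^k/k!$, and define
\begin{gather*}
F(z)=\ell!\,\phi_{\ell+1}(z)=\int_0^1e^{zt}(1-t)^\ell dt,\qquad E(z)=\frac{\ell!\,e^z}{z^{\ell+1}},\\
J_j(z)=\frac{j!\,S_j(z)}{z^{j+1}}=\int_0^\infty e^{-zt}(1+t)^jdt,
\end{gather*}
the last integral for $x>0$. With $J=J_\ell$ we have $F=E-J$. Since $\phi_\ell=z\phi_{\ell+1}+1/\ell!$,
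\[
q:=\frac{\phi_\ell}{\phi_{\ell+1}}=z+\frac1F .
\]
Thus $z\in\D_\ell$ if and only if $F(z)=0$ or $\Re q(z)\le1/2$. For $x>1/2$ this can be written as
\begin{equation}\label{disc}
z\in\D_\ell\iff|F(z)+\gamma|\le\gamma,\qquad\gamma=\frac1{2x-1}.
\end{equation}

Both $f=F$ and $f=-J$ solve $zf'=(z-\ell-1)f+1$. In either case, $p=\ell-z-1/f$ satisfies
\begin{equation}\label{ric}
zp'=p^2+(z-\ell+1)p-\ell .
\end{equation}
Hence, wherever $p$ is finite and nonzero,
\begin{equation}\label{rad}
\frac{d}{dt}\log|p(tz)|\Big|_{t=1}=x-\ell+1+\Big(1-\frac{\ell}{|p(z)|^2}\Big)\Re p(z).
\end{equation}

For large $\ell$, the functions $F$ and $J$ are modelled by
\[
G(\zeta)=\int_0^\infty e^{\zeta t-t^2/2}dt=\sqrt{\pi/2}\;e^{\zeta^2/2}\erfc(-\zeta/\sqrt2),\qquad M(\zeta)=G(-\zeta).
\]
They satisfy $G+M=\sqrt{2\pi}\,e^{\zeta^2/2}$, $G'=1+\zeta G$ and $M'=\zeta M-1$. The first pair of zeros of $\erfc$ is $-1.354810\ldots\pm1.991466\ldots i$; see \cite{FCC} or \cite[\S7.13]{DLMF}. So $G$ has a zero $\zeta_1=\alpha+i\beta$ with
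\begin{equation}\label{ab}
1.915<\alpha<1.917,\qquad 2.816<\beta<2.817 .
\end{equation}

Let $\zeta=\xi+i\eta$ with $\xi\ge0$ and $\eta>0$. Then $\Re M(\zeta)>0$, because $2\Re M$ is the Fourier transform of the product of the positive definite function $e^{-\xi|t|}$ with a Gaussian. Also $\Im M(\zeta)<0$, because the sine transform of a positive, strictly decreasing function is positive. Put
\[
\Lambda(\zeta)=\zeta^2/2+\log\sqrt{2\pi}-\Log M(\zeta).
\]
Then $G=M(e^\Lambda-1)$, the derivative $\Lambda'=1/M$ lies in the open first quadrant, and $\xi\eta<\Im\Lambda<\xi\eta+\pi/2$. The zeros of $G$ in this region therefore solve $\Lambda=2\pi ik$ with $k\ge1$, and \eqref{ab} gives
\begin{equation}\label{lam}
\Lambda(\zeta_1)=2\pi i .
\end{equation}
If $\zeta_0\ne\zeta_1$ is another such zero, then $2\pi i(k-1)/(\zeta_0-\zeta_1)$ is the mean of $\Lambda'$ over the segment $[\zeta_1,\zeta_0]$. It follows that $k\ge2$ and
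\begin{equation}\label{order}
\Re\zeta_0>\alpha,\qquad\Im\zeta_0>\beta .
\end{equation}

\section{Convergence Regions of Newton's Iteration}\label{three}

\subsection{A Half-Plane for $\ell\ge2$}

Let $\ell\ge2$. For $1\le r\le\sqrt\ell$ set
\[
\mu(r)=\ell-1+r-\frac\ell r .
\]
This function increases from $\mu(1)=0$ to $\mu(\sqrt\ell)=\ell-1$. The function $\ell-q$ solves \eqref{ric} and equals $-1$ at the origin.

Suppose that $r>1$ and $x<\mu(r)$. The segment $[0,z]$ lies in the half-plane $\{\Re z<\mu(r)\}$. If $|\ell-q|$ reached the value $r$ on this segment, its radial derivative at the first such point $z_0$ would be nonnegative. By \eqref{rad}, however, its logarithmic radial derivative there is at most
\[
\Re z_0-\ell+1+\frac\ell r-r=\Re z_0-\mu(r)<0 .
\]
So $|\ell-q|<r$ on the segment, and in particular $q$ has no pole on it. The boundary line and the case $r=1$ follow by continuity. Since $\ell-\sqrt\ell>1/2$, we have proved our first result.

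\begin{proposition}\label{half}
Let $\ell\ge2$ and $1\le r\le\sqrt\ell$. Then
\[
\left|\frac{\phi_\ell(z)}{\phi_{\ell+1}(z)}-\ell\right|\le r\qquad\text{for }\ \Re z\le\mu(r).
\]
In particular, the half-plane $\Re z\le\ell-1$ does not meet $\D_\ell$, and $\Re q\ge\ell-\sqrt\ell$ there.
\end{proposition}

\subsection{The Case $\ell=1$}

Here $\D_1$ consists of the points where
\[
h(z)=1-\frac{\phi_2(z)}{\phi_1(z)}=\frac1{1-e^{-z}}-\frac1z=\frac{z-1+e^{-z}}{z(1-e^{-z})}
\]
has a pole or has modulus at least $1$. On the line $y=3\pi/2$ we have $e^{-z}=it$ with $t=e^{-x}$, and
\[
|z(1-it)|^2-|z-1+it|^2=(yt-1)^2+(x-1)\big(2+(x+1)t^2\big).
\]
This is positive for $x\ge1$. For $x<1$, its product with $e^{2x}$ equals
\[
(y-e^x)^2-2(1-x)e^{2x}-(1-x^2)\ \ge\ (3\pi/2-e)^2-e-1>0 .
\]
Thus $|h|<1$ on both lines $y=\pm3\pi/2$. Between them $h$ is holomorphic and nonconstant, and it tends uniformly to $0$ as $x\to-\infty$ and to $1$ as $x\to+\infty$. By the maximum principle, $|h|<1$ on the whole strip.

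Next let $x\le-3/4$ and $|y|\ge3\pi/2$, and put $\kappa=e^{-3/4}$. The number $1/(1-e^{-z})=-e^z/(1-e^z)$ lies in the disc with centre $-c$ and radius $\kappa/(1-\kappa^2)<0.609$, where $c=\kappa^2/(1-\kappa^2)<0.288$. Moreover $|c+1/z|^2\le c^2+|z|^{-2}<0.36^2$. Hence $|h(z)|<0.97$.

Neither region can be enlarged by much. At $z=1+4.75i$ one finds
\[
|z-1+e^{-z}|^2>26.18,\qquad |z(1-e^{-z})|^2<26.11 .
\]
For $-\log2<x<0$ we have $|h(x+2\pi ik)|\to e^x/(1-e^x)>1$ as $k\to\infty$. We record these facts.

\begin{proposition}\label{one}
Every $z\in\D_1$ satisfies $|\Im z|>3\pi/2$ and $\Re z>-3/4$. The set $\D_1$ contains $1+4.75i$, and it meets every line $\Re z=x$ with $-\log2<x<0$.
\end{proposition}

\subsection{Modulus and Phase Conditions for $\ell\ge2$}

In this subsection $\ell\ge2$, $x\ge\ell-1$ and $y\ge0$. We derive necessary conditions for $z\in\D_\ell$.

We begin with Legendre's continued fraction for $J_j$, where $j\in\{\ell-1,\ell\}$. Let $I_k=\int_0^\infty t^k(1+t)^{j-k}e^{-zt}dt$ for $0\le k\le j$. Integrating the derivative of the integrand gives
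\[
(z-j+2k)I_k+(j-k)I_{k+1}=kI_{k-1}+\delta_{k0},
\]
where terms with zero coefficient are omitted. The ratios $T_k=kI_{k-1}/I_k$ therefore obey
\begin{equation}\label{cf}
T_j=z+j,\qquad T_k=z-j+2k+\frac{(j-k)(k+1)}{T_{k+1}},\qquad \frac1{J_j}=z-j+\frac j{T_1}.
\end{equation}
Starting from $I_j=j!/z^{j+1}$, downward induction shows that no $I_k$ vanishes and that $\Re T_k\ge x-j+2k>0$. In particular $S_\ell$ has no zeros with $x\ge\ell-1$.

From now on we write
\[
K=\frac1J,\qquad p=K-z+\ell,\qquad v=z-K=\ell-p,\qquad L=z-\log S_\ell ,
\]
with the branch of $L$ on $\{x\ge\ell-1\}$ that is real on the real axis. Then $w:=e^L=E/J$, and
\begin{equation}\label{qw}
q=\frac{v-wz}{1-w},\qquad w=\frac{v-q}{z-q},\qquad L'=\frac Kz=\frac1{1+\ell J_{\ell-1}} .
\end{equation}

By \eqref{cf}, $\Re J_{\ell-1}>0$. Also $\Im J_{\ell-1}\le0$, since $e^{-xt}(1+t)^{\ell-1}$ decreases in $t$. So $\Re L'>0$, $\Im L'\ge0$ and $|L'|<1$. As $K=zL'$, we get $\Im K\ge0$ and $|K|<|z|$.

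By \eqref{cf} with $j=\ell$, we have $0<\Re p\le\ell/(x-\ell+2)$, and $p=\ell/z+O(z^{-2})$ at infinity. The function $p$ solves \eqref{ric}, and we follow it outwards along the ray $tz$, $t\ge1$.
\begin{itemize}
\item If $x>\ell-1$, then by \eqref{rad} the modulus $|p|$ has positive derivative wherever it equals $\sqrt\ell$. It cannot descend through this value, and it tends to $0$. Hence $|p(z)|\le\sqrt\ell$, and by continuity this also holds for $x=\ell-1$.
\item If $y>0$, then by \eqref{ric} the derivative of $\Im p(tz)$ equals $yp>0$ wherever $\Im p=0$. Since $\Im p(tz)<0$ for large $t$, we get $\Im p(z)\le0$. Hence $\Im K\le y$.
\end{itemize}
In particular $\Re v\ge\ell-\sqrt\ell>1/2$.

Now consider the open set $U=\{x>\ell-1,\ |\Im L|<\pi\}$, allowing both signs of $y$. The function $\Im L$ increases strictly with $y$, and $L>0$ on the real axis. So $w\ne1$ on $\overline U$, and $q$ is holomorphic there. Where $|\Im L|=\pi$ we have $w<0$, and then $q$ is a convex combination of $v$ and $z$ by \eqref{qw}. Together with Proposition \ref{half}, this gives $\Re q\ge\ell-\sqrt\ell$ at such points and on all of $\partial U$.

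The zeros of $S_\ell$ lie to the left of $U$, so $|y-\Im L|\le\ell\pi/2$. Thus $U$ is contained in a horizontal strip, in which $q-z\to0$ uniformly as $x\to+\infty$. The minimum principle yields $\Re q\ge\ell-\sqrt\ell$ on $U$. Consequently $\Im L(z)>\pi$ for every $z\in\D_\ell$ with $y\ge0$.

Let $z\in\D_\ell$ with $x\ge\ell$, so that $\Re K>0$. If $w\ne1$, then $\Re q\le1/2$ and $0<\Re(v-q)<\Re(z-q)$. Hence $|v-q|\le|z-q|+\Im K$, and \eqref{qw} gives
\[
|w|\le1+\frac{y}{x-1/2}.
\]
This is also true if $w=1$.

Finally let $z\in\D_\ell$ and $\vartheta=2\pi-\Im L(z)\in(0,\pi)$. By \eqref{qw}, $\vartheta$ is the angle at $q$ in the triangle with vertices $q,v,z$. If the adjacent sides have lengths $a$ and $b$, then the opposite side has length $|K|\ge2\sqrt{ab}\sin(\vartheta/2)$. The bisector at $q$ has length at most $\sqrt{ab}\cos(\vartheta/2)$. Its length is also at least $\min\{x,\Re v\}-1/2$, because $\Re q\le1/2$. This bounds $\tan(\vartheta/2)$ and completes the proof of the following statement.

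\begin{proposition}\label{tools}
Let $\ell\ge2$, $x\ge\ell-1$ and $y\ge0$. Then
\begin{itemize}
\item[(i)] $\Re L$ increases with $x$ and does not increase with $y$, while $\Im L$ does not decrease with $x$ or with $y$;
\item[(ii)] $|p|\le\sqrt\ell$, $\ 0<\Re p\le\ell/(x-\ell+2)$, $\ 0\le\Im K\le y$ and $|K|<|z|$.
\end{itemize}
If in addition $z\in\D_\ell$, then
\begin{itemize}
\item[(iii)] $\Im L>\pi$;
\item[(iv)] $\Re L\le y/(x-1/2)$, provided that $x\ge\ell$;
\item[(v)] $\tan(\vartheta/2)\le|K|/(2\min\{x,\Re v\}-1)$, provided that $\vartheta=2\pi-\Im L>0$.
\end{itemize}
\end{proposition}

\subsection{The Strip for $\ell\ge2$}

The monotonicity of $L$ allows us to clear a whole strip by estimating $L$ at a test point $z_*=x_*+iy_*$ with $x_*\ge\ell$. Suppose that $z\in\D_\ell$ and $0\le y\le y_*$. Then $x>\ell-1$ by Proposition \ref{half}, and Proposition \ref{tools} gives
\begin{align}
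x\ge x_*&\ \Longrightarrow\ \Re L(z_*)\le\Re L(z)\le\frac{y_*}{x_*-1/2},\label{caseA}\\
x\le x_*&\ \Longrightarrow\ \pi<\Im L(z)\le\Im L(z_*).\label{caseB}
\end{align}
We choose $z_*$ so that both alternatives lead to a contradiction.

For $\ell=2$ take $z_*=5+4.8i$. Then $S_2(z_*)=6.98+28.8i$, so $\Re L(z_*)>1.6$ and $\Im L(z_*)<2\pi-2.8$. The first inequality excludes \eqref{caseA}. Since $S_2(3+4.8i)=-3.02+19.2i$, we have $\Im L(3+4.8i)<3.08<\pi$. Thus $3<x<5$ by (i) and (iii). Now (ii) gives $\Re v\ge4/3$, $\,0<\Re K\le x-2+2/x\le3.4$ and $|K|<5.9$. By (v), $\tan(\vartheta/2)<3.6$. But $\vartheta>2.8$ by \eqref{caseB}, and $\tan1.4>5$. So $\D_2$ has no point with $|y|\le4.8$.

For $\ell\ge3$ put
\[
s=\sqrt\ell\ge\sqrt3,\qquad\lambda=s+\alpha,\qquad z_*=\ell+s\zeta_1 .
\]
Stirling's formula reads $\log\ell!=(\ell+\frac12)\log\ell-\ell+\log\sqrt{2\pi}+\sigma_\ell$ with $\sigma_\ell>0$. On $x\ge\ell$ we have $\Re J>0$, and so $L=\log\ell!+z-(\ell+1)\Log z-\Log J$ there. Combining these formulas with \eqref{lam}, we obtain
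\begin{equation}\label{Lstar}
L(z_*)=2\pi i+\sigma_\ell+\Delta-\Log\frac{sJ(z_*)}{M(\zeta_1)},
\end{equation}
where
\[
\Delta=s\zeta_1-\frac{\zeta_1^2}2-(s^2+1)\Log\Big(1+\frac{\zeta_1}s\Big).
\]
We estimate the last term of \eqref{Lstar} and then the two parts of $\Delta$. All the numerical bounds follow from \eqref{ab}.

A change of variable gives $sJ(z_*)=\int_0^\infty e^{-\zeta_1t}k_s(t)\,dt$, with
\[
k_s(t)=e^{-st}\Big(1+\frac ts\Big)^{s^2}=\exp\Big(-\frac{t^2}2+\int_0^t\frac{\tau^2\,d\tau}{s+\tau}\Big).
\]
Hence $k_s(t)\le k_1(t)=(1+t)e^{-t}$ and $0\le k_s(t)-e^{-t^2/2}\le k_s(t)\,t^3/(3s)$. Therefore
\[
|sJ(z_*)-M(\zeta_1)|\le\frac1s\Big(\frac2{(\alpha+1)^4}+\frac8{(\alpha+1)^5}\Big)<\frac{0.066}s .
\]
Since $|M(\zeta_1)|=\sqrt{2\pi}\,e^{(\alpha^2-\beta^2)/2}>0.296$, the relative difference is less than $0.223/s<0.129$. Using $|\Log(1+u)|\le-\log(1-|u|)$, we get
\begin{equation}\label{err}
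\Big|\Log\frac{sJ(z_*)}{M(\zeta_1)}\Big|<\frac{0.25}s<\frac{0.53}\lambda .
\end{equation}

For the imaginary part of $\Delta$ we use $\arctan u\ge3u/(3+u^2)$ for $u\ge0$:
\begin{align*}
-\Im\Delta&=(s^2+1)\arctan\frac\beta\lambda-\beta(s-\alpha)\\
&\ge\beta\,\frac{(3+3\alpha^2-\beta^2)s+\alpha(3+3\alpha^2+\beta^2)}{3(s+\alpha)^2+\beta^2}
>\frac{17s+118}{3s^2+11.6s+19}>\frac{5.25}s .
\end{align*}
The last step amounts to $1.25s^2+57.1s>99.75$, which holds for $s\ge\sqrt3$.

For the real part, write $|1+\zeta_1/s|^2=(1+\alpha/s)^2(1+\beta^2/\lambda^2)$ and apply $\log(1+u)\le u$ to the second factor. This gives
\begin{align*}
\Re\Delta&\ge\Big[\alpha s-\frac{\alpha^2}2-(s^2+1)\log\Big(1+\frac\alpha s\Big)\Big]+\frac{\beta^2}2\Big(1-\frac{s^2+1}{\lambda^2}\Big)\\
&=-\int_0^1\frac{\alpha^3t^2+\alpha}{s+\alpha t}\,dt+\frac{\beta^2}{2\lambda}\Big(2\alpha-\frac{\alpha^2+1}\lambda\Big).
\end{align*}
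As $\lambda>3.647$, the second term exceeds $10/\lambda$. As $\lambda/(s+\alpha t)\le1+\alpha(1-t)/\sqrt3$, the integral is at most
\[
\frac1\lambda\Big[\frac{\alpha^3}3+\alpha+\frac\alpha{\sqrt3}\Big(\frac{\alpha^3}{12}+\frac\alpha2\Big)\Big]<\frac6\lambda .
\]
So $\Re\Delta>4/\lambda$. From \eqref{Lstar} and \eqref{err} we conclude that
\begin{equation}\label{final}
\Re L(z_*)>\frac{3.4}\lambda,\qquad\Im L(z_*)<2\pi-\frac5s .
\end{equation}

Because $2s\lambda>12.6$, we have $y_*/(x_*-1/2)=\beta s/(s\lambda-1/2)<3.1/\lambda$. This excludes \eqref{caseA}.

In the case \eqref{caseB} we have $5/s<\vartheta<\pi$. Put $\xi=(x-\ell)/s\le\alpha$. By (ii), $\Re K\ge-1$. Also by (ii), $\Re K/s\le2$ if $\xi\le1$, and $\Re K/s\le\xi+1/\xi<2.44$ if $1\le\xi\le\alpha$. With $0\le\Im K\le\beta s$ this yields $|K|<3.75s$. Moreover $\min\{x,\Re v\}\ge s^2-s$. Then (v) and the inequality $\cot u\le1/u-u/3$ on $(0,\pi)$ give
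\[
\frac{2s^2-2s-1}{3.75\,s}<\cot\frac\vartheta2<\cot\frac5{2s}\le\frac{2s}5-\frac5{6s}.
\]
The outer inequality rearranges to $(s-2)^2+1/4<0$, which is impossible. We have thus established the strip.

\begin{proposition}\label{strip}
Let $z\in\D_\ell$. Then $|\Im z|>4.8$ if $\ell=2$, and $|\Im z|>\beta\sqrt\ell>4.8$ if $\ell\ge3$.
\end{proposition}

\subsection{The Band and the Main Result}

We now bound $|E|$ on $\D_\ell$ from both sides. Let $z\in\D_\ell$ with $y>0$. For $x>1/2$, \eqref{disc} and $E=J+F$ imply
\begin{equation}\label{twoside}
|J-\gamma|-\gamma\le|E|\le|J|+2\gamma .
\end{equation}

For the upper bound, note that $|J|<1/3$. Indeed, for $\ell=1$ we have $J=z^{-1}+z^{-2}$ and $|z|>3\pi/2$. For $\ell\ge2$ we have $|K|\ge y-\sqrt\ell\ge(1-1/\beta)y>3$. Suppose that $|E|\ge1$. Then $x\ge2$: for $\ell\ge3$ this is Proposition \ref{half}, and for $\ell\le2$ it follows from $e^x\ge|z|^{\ell+1}/\ell!>22$. But now \eqref{twoside} gives $|E|<1/3+2/3$, a contradiction. So $|E|<1$.

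For the lower bound let $\ell\ge2$. From $|J-\gamma|^2-\gamma^2=\gamma|J|^2(2\Re v-1)$ and $2x-1-K=\bar z+v-1$ we get
\[
|J-\gamma|-\gamma=\frac{2\Re v-1}{|K|\,\big(|\bar z+v-1|+|K|\big)} .
\]
By Proposition \ref{tools}(ii), $|v-1|^2=|\ell-1-p|^2\le(\ell-1)^2+\ell\le|z|^2$. The bracket is therefore less than $3|z|$.

Furthermore $2\Re v-1\ge\ell/2$. For $\ell\ge3$ this follows from $\Re v\ge\ell-\sqrt\ell$. For $\ell=2$, \eqref{cf} gives $p=2/(z+2/(z+2))$, so that $|p|<1/2$ when $y>4.8$. Hence
\begin{equation}\label{low}
|zE|>\frac\ell{6|K|}>\frac\ell{6|z|}.
\end{equation}
For $\ell=1$ the inequality $|zE|>1/(6|z|)$ says that $e^x>1/6$, which holds by Proposition \ref{one}.

Together with Propositions \ref{half}, \ref{one} and \ref{strip}, these bounds prove our main result.

\begin{proposition}\label{main}
Let $\ell\ge1$ and $A\in\mathbb C^{N\times N}$. Assume that each eigenvalue $z$ of $A$ satisfies at least one of the following conditions:
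\begin{itemize}
\item[(a)] $|\Im z|\le\max\{3\pi/2,\ \beta\sqrt\ell\}$;
\item[(b)] $\ell\ge2$ and $\Re z\le\ell-1$, or $\ell=1$ and $\Re z\le-3/4$;
\item[(c)] $|e^z|\ge|z|^{\ell+1}/\ell!$, or $|e^z|\le|z|^{\ell-1}/(6(\ell-1)!)$.
\end{itemize}
Then $\phi_\ell(A)$ and $\phi_{\ell+1}(A)$ are invertible, and the iteration \eqref{newton} with $B=\phi_{\ell+1}(A)$ and $X_0=\psi_\ell(A)$ converges quadratically to $\psi_{\ell+1}(A)$.
\end{proposition}

By (c), the points of $\D_\ell$ of a given modulus $|z|$ have their real parts in an interval of length $\log(6|z|^2/\ell)$. By (b), the divergence observed in \cite[Table 1]{Gem} for skew-symmetric matrices is peculiar to $\ell=1$.

\subsection{Optimality}

We first examine the exponents in (c), for fixed $\ell$. The infinitely many zeros of $\phi_\ell$ belong to $\D_\ell$. They solve $e^z=S_{\ell-1}(z)$, so $|e^z|\sim|z|^{\ell-1}/(\ell-1)!$ along them.

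At the other edge, fix $0<\varepsilon<1$ and let $y\to\infty$ on the curve $x=(\ell+1-\varepsilon)\log y$. There $|E|\sim\ell!\,y^{-\varepsilon}$ and $|J|\sim1/y$. The continuous argument $y-(\ell+1)\arg z$ of $E$ tends to infinity, so $E<0$ along an unbounded sequence. On that sequence $F=E(1+o(1))$ and $F=o(\gamma)$, so \eqref{disc} eventually holds. These points of $\D_\ell$ satisfy $|e^z|\sim|z|^{\ell+1-\varepsilon}$.

The largest admissible half-plane and strip are described by
\[
a_\ell=\inf_{z\in\D_\ell}\Re z,\qquad b_\ell=\inf_{z\in\D_\ell}|\Im z| .
\]
Let $s=\sqrt\ell\to\infty$ and $z=\ell+s\zeta$, with $\zeta=\xi+i\eta$. Uniformly for bounded $\zeta$,
\begin{equation}\label{scal}
\begin{aligned}
sF(z)&=\int_0^s\exp\Big(\zeta t-\frac{t^2}2-\int_0^t\frac{\tau^2\,d\tau}{s-\tau}\Big)dt\\
&=G(\zeta)-\frac{G'''(\zeta)}{3s}+O(s^{-2}).
\end{aligned}
\end{equation}
To see this, note that for $t\le s/2$ the exponential of minus the inner integral is $1-t^3/(3s)+O((t^4+t^6)/s^2)$, while the range $t\ge s/2$ contributes an exponentially small amount.

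From $G'=1+\zeta G$ we find $G'(\zeta_1)=1$ and $G'''(\zeta_1)=\zeta_1^2+2$. So for $z=\ell+s\zeta_1+u$ with $u$ bounded,
\[
\ell F(z)=u-\frac{\zeta_1^2+2}3+O(1/s),\qquad\ell\gamma=\frac12+O(1/s).
\]
By \eqref{disc}, this part of $\D_\ell$ lies between two discs of radii $1/2\pm O(1/s)$, both centred at
\begin{equation}\label{centre}
\ell+s\zeta_1+\frac{\zeta_1^2}3+\frac16 .
\end{equation}
In particular $a_\ell\le\ell+\alpha s+O(1)$ and $b_\ell\le\beta s+O(1)$.

It remains to show that no other part of $\D_\ell$ does better. For each $\ell$ choose $z\in\D_\ell$, with $y>0$, that attains $a_\ell$ to within $1/s$; the case of $b_\ell$ is treated at the same time. Then $\xi\ge-1/s$ and $\eta>\beta$, and either $\xi\le\alpha+o(1)$ or $\eta\le\beta+o(1)$. We claim that $\zeta$ stays bounded. By Stirling's formula, up to factors bounded above and below,
\[
|zE|\asymp s\,\exp\big(s\xi-s^2\log(1+\xi/s)\big)\,(1+y^2/x^2)^{-\ell/2}.
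\]
Below, $c$ and $C$ are positive constants independent of $\ell$.
\begin{itemize}
\item Suppose that $\xi$ is bounded. Bernoulli's inequality gives $|zE|\le Cs/(1+\eta^2)$. On the other hand, \eqref{low} and $|K|\le|z-\ell|+s$ give $|zE|\ge cs/(1+\eta)$. So $\eta$ is bounded.
\item Suppose that $\eta$ is bounded and $\xi\ge1$. Then $(1+y^2/x^2)^{\ell/2}\le e^{\eta^2/2}$ and $s\xi-s^2\log(1+\xi/s)\ge\xi-\log(1+\xi)$, whence $|zE|\ge cs\,e^\xi/(1+\xi)$. On the other hand, \eqref{twoside} and $|K|\ge s\xi$ give $|zE|\le Cs$. So $\xi$ is bounded.
\end{itemize}
Now $|F|\le2\gamma$ and \eqref{scal} imply $G(\zeta)=O(1/s)$. By \eqref{order}, the only possible limit point of $\zeta$ is $\zeta_1$. This zero is simple, so $\zeta=\zeta_1+O(1/s)$, and $z$ lies in the larger disc centred at \eqref{centre}. Taking the leftmost and the lowest points of the two discs, and recalling Propositions \ref{one} and \ref{strip}, we obtain the following.

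\begin{proposition}\label{sharp}
As $\ell\to\infty$,
\begin{align*}
a_\ell&=\ell+\alpha\sqrt\ell+\frac{\alpha^2-\beta^2-1}3+O(\ell^{-1/2}),\\
b_\ell&=\beta\sqrt\ell+\frac{2\alpha\beta}3-\frac12+O(\ell^{-1/2}).
\end{align*}
Hence $\inf_{\ell\ge1}b_\ell/\sqrt\ell=\beta$. Moreover
\[
\frac{3\pi}2\le\min_{\ell\ge1}b_\ell=b_1\le4.75,\qquad-\frac34\le a_1\le-\log2 .
\]
For each $\ell\ge1$, in condition (c) of Proposition \ref{main} the exponent $\ell+1$ cannot be lowered and the exponent $\ell-1$ cannot be raised, whatever the positive constant factors.
\end{proposition}

\section{Krylov-type Methods and Estimates in Norm}\label{four}

The vector $\psi_{\ell+1}(A)\B b$ is computed in \cite{Gem} by applying GMRES to
\begin{equation}\label{sys}
\psi_\ell(A)\phi_{\ell+1}(A)\B x=\psi_\ell(A)\B b .
\end{equation}
For a scalar $\omega$ let $R_\omega=I-\omega\psi_\ell(A)\phi_{\ell+1}(A)$. GMRES minimizes the residual $\B r_m$ of \eqref{sys} over polynomials of degree at most $m$ that equal $1$ at the origin. Therefore, for every $\omega$,
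\begin{equation}\label{gm}
\|\B r_m\|_2\le\|R_\omega^m\|_2\,\|\B r_0\|_2 .
\end{equation}
Also, $R_\omega^{2^k}$ is the residual of \eqref{newton} started at $X_0=\omega\psi_\ell(A)$.

Taking $\omega=1$ in \eqref{gm} shows that the bound $\|\B r_m\|_2\le\kappa_2(V)\rho(R_1)^m\|\B r_0\|_2$ of \cite{Gem}, where $V$ diagonalizes $A$, holds with $\rho(R_1)<1$ under the hypotheses of Proposition \ref{main}. If the numerical range $W(A)$ is localized, we can remove $\kappa_2(V)$ and lower the rate. We use two known results.
\begin{itemize}
\item Von Neumann's inequality: if $W(A)$ lies in a closed half-plane $H$ and $f$ is holomorphic near $H$, then $\|f(A)\|_2\le\sup_H|f|$. See \cite[Section IV.11]{HW} for rational $f$; the general case follows by approximation.
\item The Crouzeix--Palencia theorem \cite{CP}: if $f$ is holomorphic near $W(A)$, then $\|f(A)\|_2\le(1+\sqrt2)\max_{W(A)}|f|$.
\end{itemize}

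Let $\ell\ge2$ and $1\le r\le\sqrt\ell$. The map $q\mapsto1/q$ sends the disc $|q-\ell|\le r$ onto the disc with centre $\ell/(\ell^2-r^2)$ and radius $r/(\ell^2-r^2)$. By Proposition \ref{half}, the choice $\omega=\ell-r^2/\ell$ gives $|1-\omega/q|\le r/\ell$ on the half-plane $\Re z\le\mu(r)$. Von Neumann's inequality turns this into a matrix estimate.

\begin{proposition}\label{kry}
Let $\ell\ge2$ and $1\le r\le\sqrt\ell$, and assume that $W(A)\subset\{\Re z\le\mu(r)\}$. Then GMRES applied to \eqref{sys}, and the iteration \eqref{newton} with $B=\phi_{\ell+1}(A)$ and $X_0=(\ell-r^2/\ell)\psi_\ell(A)$, satisfy
\[
\|\B r_m\|_2\le(r/\ell)^m\|\B r_0\|_2,\qquad\|I-X_kB\|_2\le(r/\ell)^{2^k}.
\]
In particular, the factor $r/\ell$ is $1/\ell$ when $W(A)$ lies in the closed left half-plane, and $1/\sqrt\ell$ when $W(A)\subset\{\Re z\le\ell-1\}$.
\end{proposition}

For spectra in the left half-plane, Proposition \ref{half} gives $\rho(R_1)\ge1-1/(\ell-1)$. So the factor in the bound of \cite{Gem} tends to $1$ as $\ell$ grows, whereas ours tends to $0$, although the GMRES algorithm is the same. The order $1/\ell$ cannot be improved by another choice of $\omega$. Indeed $q(0)=\ell+1$ and $q(x)\to\ell$ as $x\to-\infty$, so $\sup_{x\le0}|1-\omega/q(x)|\ge1/(2\ell+1)$ for every $\omega$.

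For $\ell=1$ the poles of $\psi_1$ on the imaginary axis rule out the closed left half-plane, but sectors are admissible. Let $z=-u$ with $|\arg u|\le\theta<\pi/2$. The partial fraction expansion of $1/(e^z-1)$ gives
\[
\frac{\phi_2(z)}{\phi_1(z)}=\frac12+\sum_{k\ge1}g_k(u),\qquad g_k(u)=\frac{2u}{u^2+4\pi^2k^2}.
\]
We have $\Re(1/g_k(u))\ge\cos\theta/g_k(|u|)$. Hence $g_k(u)$ lies in the disc with diameter $[0,\,g_k(|u|)/\cos\theta]$. Comparison with an integral shows that $\sum_kg_k(|u|)\le1/2$. Thus $\phi_2/\phi_1$ lies in the disc with diameter $[\frac12,\ \frac12+\frac1{2\cos\theta}]$. Taking for $\omega$ the reciprocal of its centre, we get $|1-\omega\phi_2/\phi_1|\le1/(1+2\cos\theta)$. The Crouzeix--Palencia theorem, applied to the powers of this function, gives our last result.

\begin{proposition}\label{kry1}
Let $\ell=1$ and $0\le\theta<\pi/2$, and assume that $W(A)\subset\{|\arg(-z)|\le\theta\}\cup\{0\}$. Then GMRES applied to \eqref{sys}, and the iteration \eqref{newton} with $B=\phi_2(A)$ and $X_0=\frac{4\cos\theta}{1+2\cos\theta}\psi_1(A)$, satisfy
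\[
\|\B r_m\|_2\le\frac{1+\sqrt2}{(1+2\cos\theta)^m}\,\|\B r_0\|_2,\qquad\|I-X_kB\|_2\le\frac{1+\sqrt2}{(1+2\cos\theta)^{2^k}} .
\]
\end{proposition}

The recent proofs of Crouzeix's conjecture by Jin and by Lorist and Schwenninger, reported in \cite{CG}, allow $1+\sqrt2$ to be replaced by $2$.

\section{Conclusions and Future Work}\label{five}

The eigenvalues that can prevent the passage from $\psi_\ell(A)$ to $\psi_{\ell+1}(A)$ by Newton's iteration are confined to two branches of a band of logarithmic width. For large $\ell$ these branches begin at bounded distance from $\ell+(\alpha\pm i\beta)\sqrt\ell$. Under the stated conditions on the numerical range, the number of Newton or GMRES steps needed for a given residual reduction is bounded independently of the size of the matrix.

Our analysis assumes exact arithmetic and exact products with $\psi_\ell(A)$. The effect of inexact inner solves and of rank compression remains to be studied. Proposition \ref{sharp} implies that $a_\ell\ge\ell+\alpha\sqrt\ell-C$ for all $\ell$ and some constant $C$, and it would be useful to know the best such $C$. The optimal uniform factor for a scaled initial guess on the left half-plane, which for $\ell\ge2$ lies between $1/(2\ell+1)$ and $1/\ell$, is also left open.

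\end{document}
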